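\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf On Separation of level sets for polynomials of arbitrary degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; Nguyen, Chu and Sheu proved that one quadric can separate another only if their quadratic parts are proportional. We extend their theorem to every degree. Let $\deg f=d$ and $\deg g\equiv d\pmod 2$. If $\{g=0\}$ separates $\{f=0\}$ into $k$ layers, then the leading forms of $f$ and $g$ have a common factor of degree at least $2k-d$. The quadratic theorem is the case $k=d=\deg g=2$. For $\deg g\ge d$ the bound is sharp, and the common factors that attain it are exactly the hyperbolic forms. In two variables we also obtain a necessary and sufficient condition on the leading forms. Finally, we extend the bound to separation on subsets cut out by any number of further equations.

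\medskip
{\bf Key words.}\; Level Sets, Separation, Leading Forms, Cauchy Index, Hyperbolic Polynomials, Topological Degree.

{\bf Mathematics Subject Classification (2020).} 14P05, 26C10, 90C23, 90C26.
\end{quote}

\section{Introduction}

Let $f$ and $g$ be non-zero real polynomials on $\R^n$, of degrees $d\ge1$ and $e$. We write $\hat f$ and $\hat g$ for their leading forms, that is, their homogeneous parts of top degree. The pair $(f,g)$ is called \emph{disjoint} if $f$ and $g$ have no common real zero. The following notion is due to Nguyen and Sheu \cite[2019]{NS19}; we give it in the equivalent form of \cite[Proposition 2.2]{NCS20}.

\begin{definition}[\cite{NS19}]\label{def:sep}
The set $\{g=0\}$ \emph{separates} a set $X$ if $g$ has no zero on $X$ and takes both signs there.
\end{definition}

For $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$, the main theorem of Nguyen, Chu and Sheu \cite[2020, Theorem 2.3]{NCS20} says that $\{g=0\}$ separates $\{f=0\}$ exactly when
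\begin{equation}\label{eq:NCS}
B=\lambda A\ \text{ for some }\lambda\in\R,\ \text{ and }\ \{g-\lambda f=0\}\text{ separates }\{f=0\}.
\end{equation}
They deduced that separation between two quadrics is mutual.

Separation accounts for the exceptional case in the $\mathcal S$-lemma with equality of Xia et al.\ \cite[2016]{XWS16}, as shown in \cite[2019]{NS19}. It also characterizes non-convexity of the joint range of two quadratic functions \cite[2022]{NCS22}, and it is one of the three alternatives in the nonhomogeneous Calabi theorem of Wang et al.\ \cite[2026]{WSN26}. All these results concern two functions of degree at most two. The Discussion of \cite{NCS20} suggests extending the theory to subsets of $\R^n$, with a view to quartic problems. However, \eqref{eq:NCS} cannot be carried over literally, even to cubics.

\begin{example}\label{ex:cubic}
Let $f(x,y)=x^3-x$ and $g(x,y)=xy^2+2x-1$. On the lines $x=-1,0,1$ the function $g$ equals $-y^2-3$, $-1$ and $y^2+1$. Thus $\{g=0\}$ separates $\{f=0\}$, although $x^3$ and $xy^2$ are not proportional.
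\end{example}

In higher degree one has to record how many times the two level sets alternate. For a disjoint pair, $g+if$ has no zero on the simply connected space $\R^n$. Hence it has a continuous argument $\theta:\R^n\to\R$, unique up to a multiple of $2\pi$, and $\{f=0\}=\theta^{-1}(\pi\mathbb Z)$.

\begin{definition}\label{def:layers}
For a disjoint pair $(f,g)$, the non-empty sets $\{\theta=j\pi\}$, $j\in\mathbb Z$, are the \emph{layers} of $\{f=0\}$. Their number is denoted by $\kappa(f,g)$. We say that $\{g=0\}$ \emph{separates $\{f=0\}$ into $k$ layers}, and write $\kappa(f,g)=k$, if the pair is disjoint and has $k$ layers.
\end{definition}

Three observations explain the definition.
\begin{itemize}
\item The range of $\theta$ is an interval, so the layers have consecutive indices $j$. On the $j$th layer $(-1)^jg>0$. Thus $\{g=0\}$ separates $\{f=0\}$ if and only if $\kappa(f,g)\ge2$.
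\item A segment joining two different layers meets every layer between them, and $f$ does not vanish identically on it. Thus $\kappa(f,g)\le d$. For a quadratic $f$, separation means precisely $\kappa(f,g)=2$.
\item Suppose that along some curve the zeros of $f$ and $g$ alternate and are all sign changes. Then $g+if$ runs through the quadrants in one rotational sense, so these zeros of $f$ lie in different layers. In this way $\kappa$ measures the ``alternative arrangement'' that is used informally in \cite[2020]{NS20}.
\end{itemize}

Our main result, Theorem \ref{thm:main}, states that for every disjoint pair with $e\equiv d\pmod2$,
\begin{equation}\label{eq:main}
\deg\gcd(\hat f,\hat g)\ \ge\ 2\kappa(f,g)-d .
\end{equation}
In Example \ref{ex:cubic} both sides equal $1$. From \eqref{eq:main} we obtain the analogue of \eqref{eq:NCS} in every degree (Theorem \ref{thm:reduce}). For $e\ge d$ we identify the extremal common factors (Theorem \ref{thm:sharp}) and, when $n=2$, all possible pairs of leading forms (Theorem \ref{thm:plane}). Theorem \ref{thm:full} describes separation into $d$ layers and extends mutual separation. Theorem \ref{thm:system} treats separation on an algebraic subset.

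The proofs avoid the canonical forms used in \cite{NCS20} and draw on classical ideas. We pass to leading forms by rescaling, as in G{\aa}rding's theorem \cite[1951]{G51} that the principal part of a hyperbolic polynomial is hyperbolic. Once Lemma \ref{lem:line} is known, the case $\kappa=d=e$ of \eqref{eq:main} can also be deduced from that theorem. The criteria in Theorem \ref{thm:full} are affine, strict versions of the criteria for interlacers of Kummer et al.\ \cite[2015, Theorem 2.1]{KPV15}. The signed count in Theorem \ref{thm:system}, and its expression as a signature, were used by Khovanskii \cite[1979]{Kh79} to bound the index of a polynomial vector field.

Like separation, the number of layers is preserved under certain combinations of $f$ and $g$.

\begin{proposition}\label{prop:comb}
Let $(f,g)$ be disjoint, and let $\sigma,\lambda$ be polynomials with $\sigma>0$ on $\R^n$. Then $\kappa(f,\sigma g+\lambda f)=\kappa(f,g)$.
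\end{proposition}
\begin{proof}
For $0\le s\le1$, the function $(1-s+s\sigma)g+s\lambda f+if$ has no zero. Choose its argument continuously in $(s,x)$. At a point of $\{f=0\}$ this argument lies in $\pi\mathbb Z$, so it does not depend on $s$.
\end{proof}

We shall need two known results. For real polynomials $\varphi\ne0$ and $\psi$ in one variable, the \emph{Cauchy index} $\Ind(\psi/\varphi)$ is the number of jumps of $\psi/\varphi$ from $-\infty$ to $+\infty$ minus the number of opposite jumps. Suppose that $\varphi,\psi$ have no common real zero, and let $\vartheta$ be a continuous argument of $\psi+i\varphi$. Since $\psi/\varphi=\cot\vartheta$,
\begin{equation}\label{eq:floor}
\Ind(\psi/\varphi)=\lfloor\vartheta(T)/\pi\rfloor-\lfloor\vartheta(-T)/\pi\rfloor
\end{equation}
whenever $(-T,T)$ contains all real zeros of $\varphi$. A zero of even multiplicity contributes $0$. A zero of odd multiplicity contributes $1$ or $-1$, according as $\vartheta$ crosses $\pi\mathbb Z$ upward or downward. The first result goes back to Hermite; see also \cite[2004]{BS04}.

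\begin{lemma}\label{lem:hermite}
If $\psi/\varphi$ has the same limit in $[-\infty,\infty]$ at both ends of $\R$, then $\Ind(\psi/\varphi)=N_+-N_-$. Here $N_+$ and $N_-$ count, with multiplicity, the roots of $\psi+i\varphi$ in the open upper and lower half-planes.
\end{lemma}
\begin{proof}
Dividing by the real polynomial $\gcd(\varphi,\psi)$ changes neither side, so assume that $\varphi,\psi$ are coprime. Factoring $\psi+i\varphi$ shows that the total increment of $\vartheta$ is $\pi(N_+-N_-)$. Where $\varphi\ne0$ we have $\vartheta=\pi\lfloor\vartheta/\pi\rfloor+\operatorname{arccot}(\psi/\varphi)$. The last term has equal limits at both ends, so \eqref{eq:floor} gives the claim.
\end{proof}

The second result is used only for Theorem \ref{thm:system}. Part (i) is B\'ezout's theorem together with standard residue theory \cite[Chapter 5]{GH78}. Part (ii) is the theorem of Eisenbud and Levine \cite[1977]{EL77} and Khimshiashvili \cite[1977]{K77}.

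\begin{lemma}[\cite{GH78,EL77,K77}]\label{lem:residue}
Let $\Phi=(\varphi_1,\dots,\varphi_m)$ be real polynomials in $t=(t_1,\dots,t_m)$, of positive degrees $d_1,\dots,d_m$, whose leading forms have no common zero in $\C^m\setminus\{0\}$. Put $\mathcal A=\R[t]/(\Phi)$. Let $\Res_\Phi(\alpha)$ be the sum of the Grothendieck residues of $\alpha\,dt/(\varphi_1\cdots\varphi_m)$ at all complex zeros of $\Phi$.
\begin{itemize}
\item[\rm(i)] $\dim\mathcal A=d_1\cdots d_m$, and $\Res_\Phi(\alpha\beta)$ is a nondegenerate real bilinear form on $\mathcal A$. The residue of $\alpha\det\Phi'$ at a zero $z$ is $\alpha(z)$ times the multiplicity of $z$. For fixed leading forms, $\Res_\Phi(\alpha)$ depends continuously on the other coefficients of $\Phi$.
\item[\rm(ii)] Let $\ell$ be a linear functional on the local algebra of a real zero, with $\ell(\det\Phi')>0$. Then the signature of the form $\ell(\alpha\beta)$ is the local topological degree of $\Phi$ at that zero.
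\end{itemize}
\end{lemma}

\section{Separation Theory for Polynomial Level Sets}

We first show that the layers can be detected on a whole family of parallel lines.

\begin{lemma}\label{lem:line}
Let $(f,g)$ be disjoint and put $k=\kappa(f,g)$.
\begin{itemize}
\item[\rm(i)] If $\hat f(v)\ne0$, the Cauchy index $I(v)$ of $t\mapsto(g/f)(x+tv)$ does not depend on $x\in\R^n$.
\item[\rm(ii)] There is a vector $v$ with $\hat f(v)\hat g(v)\ne0$ and $|I(v)|\ge2k-d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The polynomial $f(x+tv)$ has leading coefficient $\hat f(v)$ in $t$. As $x$ ranges over a ball, its real roots therefore stay in a fixed interval $(-T,T)$. Then $\theta(x\pm Tv)\notin\pi\mathbb Z$ on the ball, and both terms in \eqref{eq:floor} are constant there.

(ii) If $k\le1$, then either $2k-d\le0$, or $k=d=1$ and $|I(v)|=1$ whenever $\hat f(v)\neq0$. So let $k\ge2$, and let the layers be $\{\theta=(j_0+j)\pi\}$ for $j=1,\dots,k$. Take $u$ in the first layer and $u+v_0$ in the last one. Put $\vartheta(t)=\theta(u+tv_0)-j_0\pi$, so that $\vartheta(0)=\pi$ and $\vartheta(1)=k\pi$.

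Let $t_1$ be the last point of $[0,1]$ with $\vartheta=\pi$. For $2\le j\le k$, let $t_j$ be the first point of $[0,1]$ with $\vartheta=j\pi$. These are distinct roots of the non-zero polynomial $f(u+tv_0)$. Let $m_j$ be the multiplicity of $t_j$, and let $\epsilon_j$ be its contribution to the Cauchy index. We have $\vartheta>\pi$ just to the right of $t_1$, and $\vartheta<j\pi$ just to the left of $t_j$ for $j\ge2$. Hence no $t_j$ is a downward crossing. So either $\epsilon_j=1$, or $\epsilon_j=0$ and $m_j$ is even. In both cases $m_j+\epsilon_j\ge2$.

Choose disjoint closed discs in $\C$, centered at the $t_j$ and containing no other roots. Take $v$ close to $v_0$ with $\hat f(v)\hat g(v)\ne0$. By Rouch\'e's theorem, the $j$th disc contains $m_j$ roots of $f(u+tv)$. The values of $\lfloor\theta(u+tv)/\pi\rfloor$ at the ends of its real diameter are the same as for $v_0$, so the real roots in it still contribute $\epsilon_j$ in total. Each of the other $d-\sum m_j$ roots contributes at least $-1$. Therefore
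\[
I(v)\ge\sum_{j=1}^k\epsilon_j-\Big(d-\sum_{j=1}^k m_j\Big)\ge2k-d.\qedhere
\]
\end{proof}

Next we move the line through infinity. When $e-d$ is even, it comes back with the opposite index, and only common zeros of the leading forms can account for this change.

\begin{lemma}\label{lem:infinity}
Let $(f,g)$ be disjoint, let $e\equiv d\pmod2$, and let $\hat f(v)\hat g(v)\ne0$. For $w\in\R^n$, let $\rho(w)$ be the number of real roots, with multiplicity, of $\gcd\big(\hat f(w+tv),\hat g(w+tv)\big)\in\R[t]$. Let $J(w)$ be the Cauchy index of $(\hat g/\hat f)(w+tv)$. Then
\[
\rho(w)\ge|I(v)|+|J(w)|.
\]
\end{lemma}
\begin{proof}
The expression
\[
p_s(t)=s^e\,g\Big(\frac{w+tv}{s}\Big)+i\,s^d f\Big(\frac{w+tv}{s}\Big)
\]
is a polynomial in $(s,t)$, and $p_0(t)=(\hat g+i\hat f)(w+tv)$. For every real $s$, its real and imaginary parts have degrees $e$ and $d$ in $t$, with leading coefficients $\hat g(v)$ and $\hat f(v)$. Thus its roots vary continuously with $s$. Since $e-d$ is even, Lemma \ref{lem:hermite} applies to every $p_s$.

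For $s\ne0$, the quotient of the real part by the imaginary part is
\[
s^{e-d}\,(g/f)\big(w/s+(t/s)v\big),\qquad\text{with } s^{e-d}>0 .
\]
The line is traversed in the direction $\sgn(s)v$. By Lemma \ref{lem:line}(i), $N_+-N_-=\sgn(s)I(v)$ for $p_s$.

For $p_0$ we have $N_+-N_-=J(w)$, and there are exactly $\rho(w)$ real roots. The non-real roots of $p_0$ stay in their half-planes for small $|s|$. Taking $s$ of either sign gives $|I(v)-J(w)|\le\rho(w)$ and $|I(v)+J(w)|\le\rho(w)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $e\equiv d\pmod2$, and suppose that $\{g=0\}$ separates $\{f=0\}$ into $k$ layers. Then $h=\gcd(\hat f,\hat g)$ has degree at least $2k-d$. Moreover, there is $v$ with $h(v)\ne0$ such that, for every $w\in\R^n$, the polynomial $h(w+tv)$ has at least $2k-d$ real roots, counted with multiplicity.
\end{theorem}
\begin{proof}
Take $v$ from Lemma \ref{lem:line}(ii). The forms $\hat f/h$ and $\hat g/h$ are coprime and do not vanish at $v$. Hence the resultant in $t$ of their restrictions to the line $w+tv$ is a non-zero polynomial in $w$. Where it does not vanish, $\rho(w)$ is the number of real roots of $h(w+tv)$, and Lemma \ref{lem:infinity} gives $\rho(w)\ge2k-d$. Such $w$ are dense, and $h(w+tv)$ has the constant leading coefficient $h(v)$. By continuity of roots, the bound holds for all $w$.
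\end{proof}

When there are enough layers, the common factor must be all of $\hat f$. The separating polynomial can then be replaced by one of lower degree.

\begin{theorem}\label{thm:reduce}
Let $e\equiv d\pmod2$, and let $\delta$ be the least degree of an irreducible factor of $\hat f$ in $\R[x]$. Let $k>d-\delta/2$; this holds for $k=d$, and for every $k>d/2$ if $\hat f$ is irreducible. Then $\{g=0\}$ separates $\{f=0\}$ into $k$ layers if and only if $\hat g=\lambda\hat f$ for a real form $\lambda$ and $\{g-\lambda f=0\}$ separates $\{f=0\}$ into $k$ layers. In that case $\deg(g-\lambda f)<e$.
\end{theorem}
\begin{proof}
{[Proof for necessity]} By Theorem \ref{thm:main}, the factor $\hat f/h$ of $\hat f$ has degree at most $2(d-k)<\delta$. It is therefore constant, and $\hat f$ divides $\hat g$. Proposition \ref{prop:comb} gives the statement about $g-\lambda f$.

\noindent[Proof for sufficiency] Apply Proposition \ref{prop:comb} to $(f,g-\lambda f)$.
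\end{proof}

\begin{remark}
For $k=d=e=2$ this is \eqref{eq:NCS}. More generally, if a polynomial of any even degree separates a quadric, its leading form is divisible by $x^TAx$. The parity assumption is needed: $\{x^3=0\}$ separates $\{x^2-y^2=1\}$, and the leading forms are coprime.
\end{remark}

We turn to converses. A real form $h$ is \emph{hyperbolic} if, for some $v$ with $h(v)\ne0$, all roots of $h(w+tv)$ are real for every $w\in\R^n$. Non-zero constants are included.

Fix $v\ne0$. A \emph{block of weight $r$} is a family of complex polynomials $q$, depending on a small parameter $\eta>0$, which have no zero in $\R^n$ and have continuous arguments with
\[
\arg q(\eta v)\to0,\qquad \arg q(-\eta v)\to r\pi\qquad(\eta\to0).
\]
Weights add under multiplication. Let $q$ have weight $r$, let $\zeta\in\C\setminus\R$, and define $g+if=\zeta q$. The open interval $(\arg\zeta,\arg\zeta+r\pi)$ contains $r$ multiples of $\pi$, so
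\begin{equation}\label{eq:block}
\kappa(f,g)\ge r\quad\text{for small }\eta.
\end{equation}
We use two kinds of blocks.
\begin{itemize}
\item[(B1)] Let $h$ be hyperbolic with respect to $v$, with $h(v)=1$. Then $h(x+i\eta^2v)$ is a block of weight $\deg h$. Indeed, it has no real zero by hyperbolicity, and it equals $(t+i\eta^2)^{\deg h}$ at $x=tv$.
\item[(B2)] Let $Q$ be a complex quadratic form with $\im Q\ge0$ on $\R^n$, and let $\xi$ be a real linear form with $\xi(v)=1$. Then $Q+\xi+i\eta^2$ is a block of weight $1$. Indeed, its values lie in the open upper half-plane and equal $\pm\eta+O(\eta^2)$ at $\pm\eta v$.
\end{itemize}

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $e\ge d$, $e\equiv d\pmod2$ and $d/2\le k\le d$. A real form $h$ of degree $2k-d$ is $\gcd(\hat f,\hat g)$ for some pair of degrees $d,e$ with $\kappa(f,g)=k$ if and only if $h$ is hyperbolic. In particular, equality is attained in \eqref{eq:main} for all such $n,d,e,k$.
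\end{theorem}
\begin{proof}
{[Proof for necessity]} By Theorem \ref{thm:main}, all $2k-d$ roots of $h(w+tv)$ are real.

\noindent[Proof for sufficiency] Choose coordinates in which $h$ is hyperbolic with respect to $v=(1,0,\dots,0)$, and normalize $h(v)=1$. Define
\[
g+if=(1+i)\,h(x+i\eta^2v)\,\big(x_1^2+ix_2^2+x_1+i\eta^2\big)^{d-k}.
\]
The total weight is $(2k-d)+(d-k)=k$, so $\kappa(f,g)\ge k$ for small $\eta$. The leading form $P=(1+i)h\,(x_1^2+ix_2^2)^{d-k}$ has degree $d$, and $P(v)=1+i$. Hence $f$ and $g$ both have degree $d$, and $\gcd(\hat f,\hat g)=\gcd(P,\overline P)=h$. Theorem \ref{thm:main} now forces $\kappa(f,g)=k$.

If $e>d$, take a positive definite form $\sigma$ of degree $e-d$ coprime to $\hat f$; a power of a general positive definite quadratic form will do. Replace $g$ by $(1+\sigma)g$ and use Proposition \ref{prop:comb}.
\end{proof}

\begin{remark}
For irreducible $\hat f$, the condition $k>d/2$ in Theorem \ref{thm:reduce} cannot be relaxed to $k\ge d/2$. Let $n\ge3$, let $d$ be even, and put $p=(1+i)(i|x|^2+x_1+i\eta^2)^{d/2}$ with $\eta$ small. By (B2), the range of $\arg p$ has $d/2$ multiples of $\pi$ in its interior. Since $|p|\ge c(1+|x|)^d$ with $c>0$, a small change of the coefficients creates no real zero and changes the argument uniformly little. A general such perturbation $g+if$ has $\kappa(f,g)\ge d/2$, while $\hat f$ and $\hat g$ are irreducible and not proportional.
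\end{remark}

In the plane, Lemmas \ref{lem:line} and \ref{lem:infinity} give all the restrictions on the leading forms. Let $F,G$ be non-zero real binary forms of degrees $d\ge1$ and $e\ge d$, with $e-d$ even. Let $\rho$ be the number of their common real linear factors, counted with multiplicity. Let $J$ be the Cauchy index of $(G/F)(w+tv)$, where $v,w$ is a basis with $F(v)\ne0$. By radial projection, $2|J|$ is the absolute value of the net number of jumps of the even function $G/F$ around the unit circle. So $|J|$ does not depend on the basis.

\begin{theorem}\label{thm:plane}
Let $k\ge0$. There is a disjoint pair $(f,g)$ on $\R^2$ with $\hat f=F$, $\hat g=G$ and $\kappa(f,g)\ge k$ if and only if
\[
\rho\ \ge\ |J|+\max\{0,\,2k-d\}.
\]
\end{theorem}
\begin{proof}
{[Proof for necessity]} Apply Lemma \ref{lem:infinity} with $v$ from Lemma \ref{lem:line}(ii) and $w$ independent of $v$.

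\medskip
\noindent[Proof for sufficiency] Assuming $\rho\ge|J|$, we construct a pair with at least $N=(d+\rho-|J|)/2$ layers.

\smallskip
-- Step 1: reduction to $e=d$. If $e>d$, take a positive definite form $\sigma$ of degree $e-d$ coprime to $F$. The Sylvester matrix of $\sigma$ and $F$ is invertible, so every binary form of degree at least $e-1$ lies in the ideal $(\sigma,F)$. Write $G=\sigma G_1+\lambda F$ with forms $G_1,\lambda$ of degrees $d$ and $e-d$. Passing to $(G_1+F,\lambda-\sigma)$ if necessary, we may assume $G_1\ne0$. The pair $(F,G_1)$ has the same $\rho$ and $J$. If $(f,g_1)$ solves the problem for it, then $(f,(1+\sigma)g_1+\lambda f)$ solves the original problem by Proposition \ref{prop:comb}.

\smallskip
-- Step 2: grouping the factors. Let $e=d$. Split $P=G+iF$ into complex linear forms, and view each as a real-linear map $\R^2\to\C$. Exactly $\rho$ of them are multiples of real forms. Of the others, say $a$ preserve orientation and $b$ reverse it. We orient $\R^2$ so that $a\ge b$. The root of a factor $z(w+tv)$ is $-z(w)/z(v)$, and its half-plane is determined by the orientation of $z$. By Lemma \ref{lem:hermite}, $|J|=a-b$. Hence $N=b+\rho\ge a$.

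Fix $v$ with $P(v)\ne0$, and normalize each real factor to be $1$ at $v$. Match the $a$ preserving factors with the $b$ reversing factors and $a-b$ of the real ones.
\begin{itemize}
\item If $z$ is preserving, a reversing factor is a multiple of $\bar z+\beta z$ with $|\beta|<1$. Their product is a multiple of $Q=i(|z|^2+\beta z^2)$, and $\im Q$ is positive definite.
\item If $z$ is preserving and $\mu$ is real, there is a unique $c\in\C\setminus\{0\}$ with $\im(cz)=\mu$. Write $cz=\nu+i\mu$. The product $z\mu$ is a multiple of $Q=\mu(\nu+i\mu)$, and $\im Q=\mu^2$.
\end{itemize}
We obtain
\[
P=\zeta\,Q_1\cdots Q_a\,\ell_1\cdots\ell_{N-a},
\]
where $\zeta\in\C\setminus\{0\}$, $\im Q_j\ge0$, and the $\ell_j$ are real linear forms with $\ell_j(v)=1$. If $\zeta\notin\R$, replace each $Q_j$ by a block (B2) and each $\ell_j$ by a block (B1). The leading form is still $P$, and \eqref{eq:block} gives at least $N$ layers.

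\smallskip
-- Step 3: changing $\zeta$. Suppose $\zeta\in\R$. Then $a\ge1$, since $F\ne0$. If $b\ge1$, some $\im Q_j$ is positive definite. It stays so when $Q_j$ is rotated by a small angle, and this makes $\zeta$ non-real.

Now let $b=0$, so that $Q_j=\mu_j(\nu_j+i\mu_j)$ for all $j$. If some $\ell_j$ differs from $\mu_1$, match $z=\nu_1+i\mu_1$ with $\ell_j$ in place of $\mu_1$. The constant $c$ with $\im(cz)=\ell_j$ is not real, and $\zeta$ becomes $\zeta/c\notin\R$. In both cases Step 2 applies. The only case left is
\[
P=\zeta\prod_{j=1}^a\mu_j^{r_j}(\nu_j+i\mu_j),\qquad \zeta\in\R,\quad r_j\ge1,\quad\sum_jr_j=N.
\]

-- Step 4: the remaining case. Replace each factor $\mu^r(\nu+i\mu)$ by
\[
q=\omega(\mu)(1+\nu+i\mu)+\eta^2\omega'(\mu),\qquad \omega(y)=\prod_{l=0}^{r-1}\Big(y+\frac{l\eta}{r}\Big),
\]
which has that factor as its leading form. Since $\omega(0)=0$, the imaginary part $\mu\,\omega(\mu)$ vanishes only where $\omega(\mu)=0$. There $q=\eta^2\omega'(\mu)\ne0$, so $q$ has no real zero.

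Follow $q(tv)$ as $t$ decreases from $0$ to $-\eta$. For $0\le l<r$, its value at $t=-l\eta/r$ is real with sign $(-1)^l$. On the interval $-(l+1)\eta/r<t<-l\eta/r$, its imaginary part also has sign $(-1)^l$. Starting from $\arg q(0)=0$, the argument therefore equals $l\pi$ at $t=-l\eta/r$, and lies between $(r-1)\pi$ and $r\pi$ at $t=-\eta$. Finally, $q(-\eta v)=\omega(-\eta)(1+O(\eta))$, and $\omega(-\eta)$ has sign $(-1)^r$. So $\arg q(-\eta v)\to r\pi$.

The product of these polynomials has argument exactly $0$ at the origin and $N\pi+o(1)$ at $-\eta v$. For small $\eta$, its argument takes the $N$ values $0,\pi,\dots,(N-1)\pi$. Multiplying the product by the real number $\zeta$ gives the required $g+if$.
\end{proof}

For the maximal number of layers we can describe the polynomials themselves, in any dimension. The next theorem plays the role of Lemma 2.5 and Theorem 2.7 of \cite{NCS20}. We write $\partial_v$ for the derivative in the direction $v$.

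\begin{theorem}\label{thm:full}
There is a polynomial $g$ with $\kappa(f,g)=d$ if and only if, for some $v$,
\begin{equation}\label{eq:roots}
f(x+tv)\ \text{ has exactly $d$ distinct real roots for every }x\in\R^n.
\end{equation}
For any such $v$, the following statements hold.
\begin{itemize}
\item[\rm(i)] $\kappa(f,g)=d$ if and only if $g\,\partial_vf$ has a constant non-zero sign on $\{f=0\}$.
\item[\rm(ii)] If $e\le d$, then $\kappa(f,g)=d$ if and only if $W=g\,\partial_vf-f\,\partial_vg$ has no real zero.
\item[\rm(iii)] If $e=d$ and $\kappa(f,g)=d$, then also $\kappa(g,f)=d$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\kappa(f,g)=d$, Lemma \ref{lem:line} gives $v$ with $|I(v)|\ge d$, which implies \eqref{eq:roots}. The converse follows from (i) with $g=\partial_vf$. Assume \eqref{eq:roots} from now on. Then $\hat f(v)\ne0$, and the roots $t_1(x)<\dots<t_d(x)$ are simple and continuous. So $\{f=0\}$ is the union of the $d$ connected sets $\Gamma_j=\{x+t_j(x)v:x\in\R^n\}$.

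(i) Suppose $\kappa(f,g)=d$. Since $\theta$ is constant on each $\Gamma_j$, these sets are the layers. A line parallel to $v$ meets each layer exactly once, hence in monotone order by the intermediate value theorem. Thus $g$ alternates in sign on $\Gamma_1,\dots,\Gamma_d$. So does $\partial_vf$, and the product has a constant sign. Conversely, a constant non-zero sign makes the pair disjoint with $|I(v)|=d$. By \eqref{eq:floor}, there are $d$ layers.

(ii) On each line $x+tv$ we have
\begin{equation}\label{eq:partial}
\frac gf=\lambda+\sum_{j=1}^d\frac{c_j}{t-t_j},\qquad W=\sum_{j=1}^dc_j\Big(\frac{f}{t-t_j}\Big)^2,
\end{equation}
where $\lambda\in\R$ and $c_j=(g/\partial_vf)(x+t_jv)$. If $\kappa(f,g)=d$, the $c_j$ have one sign by (i), so $W$ has no zero. Conversely, $W=g\,\partial_vf$ on $\{f=0\}$, and (i) applies.

(iii) By Theorem \ref{thm:reduce}, $\hat g$ is a non-zero multiple of $\hat f$, so $\lambda\ne0$ in \eqref{eq:partial}. Then $g/f$ has a zero in each interval $(t_j,t_{j+1})$ and one more outside $[t_1,t_d]$. Hence $g$ also satisfies \eqref{eq:roots}. Exchanging $f$ and $g$ only changes the sign of $W$, so (ii) gives the claim.
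\end{proof}

Finally, we separate $\{f_1=0\}$ on a subset $\{f_2=\dots=f_m=0\}$. Let $\mathbf f=(f_1,\dots,f_m)$, with $m<n$, have positive degrees $d_1,\dots,d_m$. Put
\[
X=\{\mathbf f=0\},\qquad D=d_1\cdots d_m,\qquad \mathfrak a=(\hat f_1,\dots,\hat f_m)\subset\R[x].
\]
Call $V\in\R^{n\times m}$ \emph{admissible} if the forms $\hat f_j(Vt)$ have no common zero in $\C^m\setminus\{0\}$. A general $V$ is admissible when the complex zero set of $\mathfrak a$ has dimension $n-m$. If $g$ has no zero on $X$ and $V$ is admissible, define
\[
I(V)=\sum_{t\in\R^m:\ x+Vt\in X}\sgn g(x+Vt)\cdot\operatorname{ind}(t),
\]
where $\operatorname{ind}(t)$ is the local topological degree of $\mathbf f(x+V\,\cdot)$ at $t$. The zeros are finite in number, and they stay bounded when $x$ does. Near each of them $g$ keeps its sign. By homotopy invariance of the degree, the sum is locally constant in $x$, hence independent of $x$. For $m=1$ it is the index $I(v)$ of Lemma \ref{lem:line}.

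\begin{theorem}\label{thm:system}
Suppose that $g$ has no zero on $X$, that $V$ is admissible, and that $e+\sum_j(d_j-1)$ is odd. Then, for every $w\in\R^n$,
\begin{equation}\label{eq:system}
\dim\ \R[t]\big/\big(\hat f_1(w+Vt),\dots,\hat f_m(w+Vt),\,\hat g(w+Vt)\big)\ \ge\ |I(V)|.
\end{equation}
If $|I(V)|=D$, or if $I(V)\ne0$ and $\mathfrak a$ is prime, then $\hat g=\sum_j\lambda_j\hat f_j$ for real forms $\lambda_j$ such that $g-\sum_j\lambda_jf_j$ has degree less than $e$. This polynomial agrees with $g$ on $X$.
\end{theorem}
\begin{proof}
-- Step 1: a common basis. Let $\beta_1,\dots,\beta_D$ be monomials that form a basis of $\R[t]/(\hat f_1(Vt),\dots,\hat f_m(Vt))$. Let $\Phi$ be any system with leading forms $\hat f_j(Vt)$. By induction on the degree, the $\beta_l$ span $\mathcal A=\R[t]/(\Phi)$. Since $\dim\mathcal A=D$, they are a basis of it.

\smallskip
-- Step 2: a symmetric matrix. For $\gamma\in\R[t]$, put $H=\big(\Res_\Phi(\gamma\beta_l\beta_{l'})\big)_{l,l'}$. By nondegeneracy, $\ker H$ is the kernel of multiplication by $\gamma$ on $\mathcal A$. Therefore
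\begin{equation}\label{eq:ker}
\dim\ker H=\dim\mathcal A/(\gamma).
\end{equation}
Suppose that $\gamma$ vanishes at no real zero of $\Phi$. The local factors of $\mathcal A$ are mutually orthogonal for $H$. The factor of a conjugate pair of non-real zeros is a $\C$-algebra. Multiplication by $i$ reverses the sign of the form on it, so its signature is $0$. At a real zero $z$, the functional $\alpha\mapsto\sgn\gamma(z)\Res_z(\gamma\alpha)$ is positive on $\det\Phi'$ by Lemma \ref{lem:residue}(i). By part (ii) of that lemma, the signature of $H$ is the sum, over the real zeros $z$, of $\sgn\gamma(z)$ times the local degree of $\Phi$ at $z$.

\smallskip
-- Step 3: passage through infinity. Let $H_s$ be the matrix of Step 2 for
\[
\Phi_s(t)=\Big(s^{d_j}f_j\Big(\frac{w+Vt}{s}\Big)\Big)_{j=1}^m,\qquad
\gamma_s(t)=s^eg\Big(\frac{w+Vt}{s}\Big).
\]
These are polynomials in $(s,t)$, and the leading forms of $\Phi_s$ in $t$ are the $\hat f_j(Vt)$. So $H_s$ is continuous in $s\in\R$. For $s\ne0$, the rescaling multiplies the local degrees by $\sgn(s)^{\sum d_j-m}$ and the signs of $g$ by $\sgn(s)^e$. By the parity assumption, $H_s$ has signature $\sgn(s)I(V)$.

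The non-zero eigenvalues of $H_0$ keep their signs for small $|s|$. Thus the signatures of $H_s$ and $H_{-s}$ differ by at most $2\dim\ker H_0$. It follows that $\dim\ker H_0\ge|I(V)|$, which is \eqref{eq:system} by \eqref{eq:ker}.

\smallskip
-- Step 4: membership in $\mathfrak a$. An admissible $V$ has rank $m$, so we may choose coordinates $x=(t,y)$ with $Vt=(t,0)$. By induction on the degree in $t$, the $\beta_l$ generate $R=\R[x]/\mathfrak a$ as an $\R[y]$-module. They generate it freely, since by Step 1 they are a basis after every real specialization of $y$.

Let $M(y)$ be the matrix of multiplication by $\hat g$ on $R$. By \eqref{eq:system}, its corank is at least $|I(V)|$ for every $y$. If $|I(V)|=D$, then $M=0$, and so $\hat g\in\mathfrak a$. If $I(V)\ne0$, then $\det M\equiv0$, so $\hat g$ annihilates a non-zero element of $R$. For prime $\mathfrak a$, this again gives $\hat g\in\mathfrak a$. As $\mathfrak a$ is homogeneous, each $\lambda_j$ can be taken to be zero or a form of degree $e-d_j$. The terms of degree $e$ in $g-\sum\lambda_jf_j$ then cancel.
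\end{proof}

For quadrics, this reduces separation on a subset to separation by a hyperplane.

\begin{corollary}\label{cor:quadrics}
Let $m$ be odd, and let $f_1,\dots,f_m,g$ be quadratic functions with non-zero matrices $A_1,\dots,A_m,B$. Suppose that $\mathfrak a$ is prime, that $g$ has no zero on $X$, and that $I(V)\ne0$ for some admissible $V$. Then $B=\sum_j\lambda_jA_j$ with $\lambda_j\in\R$, and $\{g-\sum_j\lambda_jf_j=0\}$ is a hyperplane that separates $X$.
\end{corollary}
\begin{proof}
In view of Theorem \ref{thm:system}, we only need to show that $g$ takes both signs on $X$. Otherwise $\pm I(V)$ would be the index of the constant polynomial $1$. That index is $0$, by \eqref{eq:system} with $e=0$.
\end{proof}

\begin{example}
Let $n\ge5$ and $f_1=x_1^2-x_2^2-\dots-x_n^2-1$. Let $f_2,f_3$ be small general quadratic perturbations of $x_2^2-x_3^2-1$ and $2x_2x_3$. Then $\mathfrak a$ is prime by Bertini's theorem, and $Vt=(t_1,t_2,t_3,0,\dots,0)$ is admissible. The real zeros of $\mathbf f(Vt)$ are four points near $(\pm\sqrt2,\pm1,0)$, at which the Jacobian has the sign of $t_1$. Hence every quadratic $g$ that has the sign of $x_1$ on $X$ satisfies $I(V)=4$. It is therefore an affine function plus a combination of $f_1,f_2,f_3$, although its sign is prescribed only on a subset of codimension two in the hyperboloid $\{f_1=0\}$.
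\end{example}

\section{Discussion}

The identity $B=\lambda A$ of \cite{NCS20} is the quadratic case of inequality \eqref{eq:main}, and it comes from the reversal of an index at infinity. Two questions are not settled here. First, for $n\ge3$ we have identified the common factors that attain the bound, but not all possible pairs of leading forms as in Theorem \ref{thm:plane}. Second, for $m\ge2$ our condition on $I(V)$ is only a sufficient one for lowering the degree, and we have no counterpart of Lemma \ref{lem:line}(ii) that derives it from an intrinsic count of layers. Any such extension must respect parity: for $f_1=x_1^2-1$, $f_2=x_2^2-1$ and $g=x_1x_2$ one has $|I(V)|=D=4$, while $B$ is not a combination of $A_1$ and $A_2$.

\end{document}
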